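# Exact Penalty Methods for Generalized Nash Equilibrium Problems: Lower Semicontinuity in Place of Constraint Qualifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exact penalty method of Facchinei and Kanzow for differentiable, player-convex generalized Nash equilibrium problems (GNEPs) produces solutions if its iterates are bounded and a constraint qualification holds at their limit points. We modify the method by normalizing the gradient of the constraint violation. The penalized problem becomes a single explicit, unconstrained inclusion, and bounded iterates need not be assumed. At every limit point of a solver for this inclusion, all players minimize their constraint violation. The point solves the GNEP if the feasible set mappings are nonempty and lower semicontinuous there, even if no Lagrange multipliers exist. Feasible jointly convex problems require no further assumption. We show that no countable family of continuous functions of the violation is exact for all such games. For semialgebraic constraints with nonempty, lower semicontinuous feasible set mappings, we give such a family and bound the number of updates in terms of the constraints alone. We also describe a solver for the inclusion whose iterates are bounded under a compactness or coercivity assumption.

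**Key Words:** Generalized Nash equilibrium problem, Exact penalization, Lower semicontinuity, Jointly convex problem, Global convergence.

## 1 Introduction

We study the generalized Nash equilibrium problem (GNEP) with $N$ players. Player $\nu$ controls $x^\nu\in\mathbb R^{n_\nu}$ and, given the strategies $x^{-\nu}$ of the rivals, wants to solve

$$
\min_{x^\nu}\ \theta_\nu(x^\nu,x^{-\nu})\quad\text{s.t.}\quad x^\nu\in X_\nu(x^{-\nu}):=\{y\mid g^\nu(y,x^{-\nu})\le0\}. \tag{1}
$$

A vector $x=(x^\nu,x^{-\nu})\in\mathbb R^n$ is a *solution* if each $x^\nu$ solves (1). We always assume that $\theta_\nu$ and the components of $g^\nu:\mathbb R^n\to\mathbb R^{m_\nu}$ are continuous, that they are convex and differentiable in $x^\nu$, and that these partial gradients are continuous in $x$. The problem is *jointly convex* if all players have the same constraint function, convex and continuously differentiable in $x$.

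Penalty methods for the GNEP go back to Pang and Fukushima [18], and exact ones to Facchinei and Pang [10]; see also Fukushima [12]. Our starting point is the scheme of Facchinei and Kanzow [7]. It adds $\rho_\nu\|g^\nu_+\|_\gamma$ to each objective function and alternates single steps of a solver for the resulting Nash game with a test that may increase $\rho_\nu$.

The main theorem of that paper [7, Theorem 2.5] distinguishes two cases. If the parameters settle, the limit points are solutions. Otherwise, for bounded iterates, each player whose parameter diverges has some limit point at which his strategy is an infeasible minimizer of the violation, a Fritz John point, or optimal. The second case is excluded if the iterates are bounded and a constraint qualification called CQ$_\gamma$ holds [7, Theorem 2.8]. For jointly convex problems, linear constraints or Slater's condition can replace CQ$_\gamma$ [7, Theorem 2.12].

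This work has been extended in several ways. Facchinei and Lampariello [8] penalize only the coupling constraints. Ba and Pang [1] derive exactness from Lipschitz error bounds, a strong descent property, or conditions of Slater type. Their theory admits the distance to the feasible set as a penalty, but evaluating it requires the solution of a constrained problem. Augmented Lagrangian methods have been analyzed under constant positive linear dependence by Kanzow and Steck [14], and under the weaker cone-continuity property by Bueno, Haeser, and Rojas [2]. Those conditions, like CQ$_\gamma$, force the limit to be a KKT point.

The classical existence theory [4, 21] needs no multipliers. It requires only nonempty feasible sets that vary continuously, or a common convex set. Under continuity assumptions of this kind, convergence is known when the penalty parameter may tend to infinity [15, 19]. Here we obtain exactness under such assumptions, using only values and gradients of the data.

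Section 2 contains the main result, Theorem 2.3. In it the case of diverging parameters has disappeared, the conclusion holds for all players at every limit point, and lower semicontinuity suffices for that point to be a solution. CQ$_\gamma$ and cone-continuity remain sufficient as well. The price is that the penalized problem is an inclusion, which need not be the optimality system of a Nash game. Section 3 shows that functions of the violation cannot replace the inclusion for general smooth data, but can for semialgebraic data. Section 4 provides a solver.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\gamma$ for the $\gamma$-norm with a fixed $\gamma\in(1,\infty)$, and $g_+$ for the componentwise positive part. The closed unit ball is $\mathbb B$, and $N_C(y)$ is the normal cone to a convex set $C$ at $y$. The *inner limit* of a closed-valued mapping $S$ at $z$ is

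$$
S^-(z):=\{a\in S(z)\mid \operatorname{dist}(a,S(z'))\to0\text{ as }z'\to z\},
$$

where $\operatorname{dist}(a,\emptyset)=\infty$. The mapping is *lower semicontinuous* (lsc) at $z$ if $S^-(z)=S(z)$.

## 2 Exact Penalization with Normalized Gradients

To treat general and jointly convex problems together, we partition the players into *groups*. The members of a group $J$ must have the same constraint function $g^J$. This function must be convex and differentiable in $x^J:=(x^\nu)_{\nu\in J}$, with partial gradient continuous in $x$. Singleton groups are always admissible, and a jointly convex problem admits a single group. We write $\nabla_J$ for the gradient with respect to $x^J$ and put

$$
X_J(x^{-J}):=\{y\mid g^J(y,x^{-J})\le0\},\qquad F_J:=(\nabla_{x^\nu}\theta_\nu)_{\nu\in J},\qquad F:=(F_J)_J .
$$

We call $x$ a *variational solution* if, for every $J$,

$$
x^J\in X_J(x^{-J}),\qquad F_J(x)^T(y-x^J)\ge0\quad\forall y\in X_J(x^{-J}). \tag{2}
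$$

Varying one player's block at a time shows that such a point solves the GNEP. For singleton groups, every solution is variational. For a single group, (2) defines the normalized equilibria.

Let $v_J:=\|g^J_+\|_\gamma$ and $\psi_J:=v_J^\gamma$. The function $\psi_J$ is convex and differentiable in $x^J$, and $\nabla_J\psi_J$ is continuous. The strategies of least violation form the closed convex set

$$
M_J(x^{-J}):=\operatorname*{argmin}_y\,\psi_J(y,x^{-J})=\{y\mid\nabla_J\psi_J(y,x^{-J})=0\}.
$$

It equals $X_J(x^{-J})$ whenever the latter is nonempty. Define

$$
u_J(x):=\begin{cases}\nabla_J\psi_J(x)/\|\nabla_J\psi_J(x)\|&\text{if }x^J\notin M_J(x^{-J}),\\ 0&\text{otherwise,}\end{cases}
$$

and let $U_J(x)$ be the convex hull of all limits of sequences $u_J(x^k)$ with $x^k\to x$, constant sequences included. Normalized gradients are familiar from subgradient methods [22], and the passage to $U_J$ is the usual regularization of a discontinuous vector field [11].

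The mapping $U_J$ has a closed graph and nonempty compact convex values in $\mathbb B$. If $x^J\in M_J(x^{-J})$, then $0\in U_J(x)$. Otherwise $u_J$ is continuous at $x$, so $U_J(x)$ consists of one unit vector. As in [7], this is why we need $\gamma\in(1,\infty)$.

Given continuous *weights* $\rho_J:\mathbb R^n\to(0,\infty)$, the *penalized inclusion* is

$$
0\in F_J(x)+\rho_J(x)\,U_J(x)\qquad\text{for all }J. \tag{3}
$$

The weights may be constants. Another useful choice is

$$
\rho_J(x):=1+3\|F_J(x)\|. \tag{4}
$$

For comparison, the penalized game of [7] is equivalent to (3) with singleton groups, constant weights, and the partial subdifferential of $v_J$ in place of $U_J$.

Following [7], we separate the choice of the weights from the solution of the penalized problem. Let $\mathcal A$ be an iterative method, possibly with memory, which satisfies the following counterpart of [7, Assumption 2.1]. Section 4 constructs one for the weights (4).

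**Assumption 2.1** If the weights remain unchanged from some iteration on, every limit point of the iterates of $\mathcal A$ solves (3) with these weights.

**Algorithm 2.2** *(Updating Scheme with Normalized Gradients)*

**Data:** $x^0\in\mathbb R^n$ and weights $\rho_J$. Set $k:=0$.

**Step 1:** For each $J$ with $u_J(x^k)\ne0$ and $\rho_J(x^k)<2\|F_J(x^k)\|$, replace $\rho_J$ by $2\rho_J$.

**Step 2:** Obtain $x^{k+1}$ by one step of $\mathcal A$, increase $k$ by one, and return to Step 1.

We omit a stopping test, so the sequence is infinite.

**Theorem 2.3** *Let $\{x^k\}$ be generated by Algorithm 2.2 under Assumption 2.1. If the initial weights are (4), they are never updated. For arbitrary initial weights, there are only finitely many updates if $\{x^k\}$ is bounded. In both cases, every limit point $\bar x$ has the following properties for every group $J$:*

*(a) $\bar x^J\in M_J(\bar x^{-J})$;*

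*(b) $F_J(\bar x)^T(y-\bar x^J)\ge0$ for all $y\in M_J^-(\bar x^{-J})$.*

*In particular, if each $X_J$ is nonempty and lsc at $\bar x^{-J}$, then $\bar x$ is a variational solution and hence solves the GNEP.*

We first explain the statement for singleton groups. By (a), every player who has a feasible strategy uses one. By (b), a player can profit from another strategy of least violation only if it can be lost under arbitrarily small moves of the rivals. If $M_\nu$ is lsc at $\bar x^{-\nu}$, then $\bar x^\nu$ minimizes $\theta_\nu$ among all strategies of least violation. So the theorem gives optimality information even for players whose problem is infeasible.

The proof rests on a description of $U_J$. We drop the index $J$ and write $(y,z)$ for $(x^J,x^{-J})$. Part (a) below is a version of the sequential normal cone formulas of Cabot and Thibault [3]. Parts (b) and (c) are related to Attouch's theorem [20, Theorem 12.35]. We prove all three directly.

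**Proposition 2.4** *The following statements hold for every $z$.*

*(a) If $y\in M(z)$, then $N_{M(z)}(y)\cap\mathbb B\subseteq U(y,z)$.*

*(b) If $a\in M^-(z)$, then $\xi^T(a-y)\le0$ for all $y$ and all $\xi\in U(y,z)$.*

*(c) If $a\in M(z)\setminus M^-(z)$, there is $y\in M(z)$ with $y\neq a$ and $(a-y)/\|a-y\|\in U(y,z)$.*

*Consequently, $U(y,z)=N_{M(z)}(y)\cap\mathbb B$ for all $y\in M(z)$ if and only if $M$ is lsc at $z$.*

**Proof.** We use two observations. First, convexity gives $\nabla_y\psi(y,z)^T(a-y)\le\psi(a,z)-\psi(y,z)$, so

$$
u(y,z)^T(a-y)\le0\qquad\text{for all }y\text{ and all }a\in M(z). \tag{5}
$$

Second, suppose that a ball $b+\delta\mathbb B$ with $\delta>0$ does not meet $M(z)$, and let $y$ minimize $\psi(\cdot,z)$ over this ball. The gradient at $y$ is nonzero, so the optimality conditions give

$$
\|y-b\|=\delta,\qquad u(y,z)=(b-y)/\delta. \tag{6}
$$

(a) Let $e\in N_{M(z)}(y)$ be a unit vector and $t\in(0,1)$. The point $y+te$ has distance $t$ from $M(z)$. Applying (6) with $b=y+te$ and $\delta=t-t^2$ yields a point

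$$
y_t=y+te-(t-t^2)u_t,\qquad u_t:=u(y_t,z),\quad \|u_t\|=1.
$$

By (5), $u_t^T(y-y_t)\le0$, which means $u_t^Te\ge1-t$. Hence $u_t\to e$ and $y_t\to y$ as $t\downarrow0$, and $e\in U(y,z)$. The claim follows because $U(y,z)$ is convex and contains $0$.

(b) Let $(y^k,z^k)\to(y,z)$ and $u(y^k,z^k)\to\xi$. For large $k$ there are $a^k\in M(z^k)$ with $a^k\to a$. Passing to the limit in (5) gives $\xi^T(a-y)\le0$. This inequality is preserved under convex combinations.

(c) There are $\delta>0$ and $z^k\to z$ such that $a+\delta\mathbb B$ meets none of the sets $M(z^k)$. Let $y^k$ minimize $\psi(\cdot,z^k)$ over this ball, and pass to a subsequence with $y^k\to y$. By (6), $\|y-a\|=\delta$ and $(a-y)/\delta\in U(y,z)$. From $\psi(y^k,z^k)\le\psi(a,z^k)$ we get $\psi(y,z)\le\psi(a,z)$, so $y\in M(z)$.

If $M$ is lsc at $z$, (a) and (b) give the asserted equality. If it is not, (c) gives an element of some $U(y,z)$ outside $N_{M(z)}(y)$. □

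**Proof of Theorem 2.3.** The weights (4) never pass the test in Step 1. If $\{x^k\}$ is bounded, then along it $F_J$ is bounded and the initial weight is bounded away from zero. The test therefore fails after finitely many doublings.

Let $\rho_J$ now denote the final weights, and let $\bar x$ be a limit point. By Assumption 2.1,

$$
F_J(\bar x)=-\rho_J(\bar x)\,\xi_J\qquad\text{with }\xi_J\in U_J(\bar x).
$$

Suppose that (a) fails. Then $\|\xi_J\|=1$, so $\|F_J(\bar x)\|=\rho_J(\bar x)>0$. By continuity, $u_J\ne0$ and $\rho_J<2\|F_J\|$ near $\bar x$. This causes a further update, a contradiction. Assertion (b) follows from Proposition 2.4(b).

Finally, let $X_J$ be nonempty and lsc at $\bar x^{-J}$. Then it is nonempty on a neighborhood and coincides there with $M_J$. Thus $M_J^-(\bar x^{-J})=X_J(\bar x^{-J})$, and (a) and (b) reduce to (2). □

The penalization also loses no variational solutions.

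**Corollary 2.5** *Let $\rho_J>\|F_J\|$ everywhere, for all $J$. Then every variational solution solves (3). If all $X_J$ are nonempty-valued and lsc, (3) has no other solutions. Both statements remain true if $X_J$ is replaced by $M_J$, here and in (2).*

**Proof.** At a variational solution, $-F_J(x)/\rho_J(x)$ lies in $N_{M_J(x^{-J})}(x^J)\cap\mathbb B$, and Proposition 2.4(a) applies. Conversely, if $x$ solves (3), then $U_J(x)$ contains a vector of norm less than one. Hence $x^J\in M_J(x^{-J})$, and Proposition 2.4(b) gives the required inequality. □

We next show that the constraint qualifications mentioned in the introduction are covered too. Until Section 2.1, all groups are singletons.

**Definition 2.6** Player $\nu$ satisfies CQ$_\gamma$ at $\bar x$ if there is $c>0$ such that $\|\nabla_{x^\nu}v_\nu(x)\|\ge c$ for all $x$ near $\bar x$ with $v_\nu(x)>0$.

If $g^\nu(\bar x)\le0$, let $C_\nu(x)$ be the set of nonnegative combinations of those $\nabla_{x^\nu}g^\nu_i(x)$ for which $g_i^\nu(\bar x)=0$. Player $\nu$ has the *cone-continuity property* at $\bar x$ if every limit of vectors in $C_\nu(x^k)$, with $x^k\to\bar x$, belongs to $C_\nu(\bar x)$.

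The first condition restates [7, Definition 2.6] and follows from the extended Mangasarian–Fromovitz condition. The second is taken from [2].

**Theorem 2.7** *Let $\bar x$ be a limit point in either case of Theorem 2.3, and let $\nu$ be a player. Each of the following conditions implies that $\bar x^\nu$ solves (1) when the rivals play $\bar x^{-\nu}$:*

*(a) player $\nu$ satisfies CQ$_\gamma$ at $\bar x$;*

*(b) $X_\nu(\bar x^{-\nu})\ne\emptyset$, and player $\nu$ has the cone-continuity property at $\bar x$;*

*(c) $X_\nu$ is nonempty and lsc at $\bar x^{-\nu}$.*

**Proof.** Case (c) is contained in the proof of Theorem 2.3. In the other two cases, $\bar x^\nu$ is feasible by Theorem 2.3(a), since CQ$_\gamma$ excludes an infeasible minimizer of the violation. Near $\bar x$, only constraints active at $\bar x$ can be violated. Whenever $u_\nu(x)\ne0$, we have

$$
u_\nu(x)=\sum_i\mu_i(x)\nabla_{x^\nu}g_i^\nu(x),\qquad \mu_i(x)=\frac{\big(g_i^\nu(x)_+/v_\nu(x)\big)^{\gamma-1}}{\|\nabla_{x^\nu}v_\nu(x)\|}.
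$$

Thus $u_\nu(x)\in C_\nu(x)$ near $\bar x$. Under (b), this gives $U_\nu(\bar x)\subseteq C_\nu(\bar x)$. Under (a), the same inclusion follows from $0\le\mu_i\le1/c$. Since $\bar x$ solves (3), the KKT conditions of the convex problem (1) hold. □

A feasible player who violates the Mangasarian–Fromovitz condition is at a Fritz John point. Hence the three alternatives of [7, Theorem 2.5] hold here for every player and at every limit point. The next example shows that condition (c) reaches games outside any theory based on KKT points.

**Example 2.8** Let two players solve

$$
\min_{x_1}\ x_1\ \ \text{s.t.}\ \ x_1^2-x_2^2\le0,\qquad\qquad \min_{x_2}\ (x_2-x_1/2)^2 .
$$

The mapping $X_1(x_2)=[-|x_2|,|x_2|]$ is nonempty-valued and lsc. The best responses are $x_1=-|x_2|$ and $x_2=x_1/2$, so the origin is the only solution. The first player has no multiplier there.

In the penalized game of [7], his best response is $-\max\{|x_2|,1/(2\rho_1)\}$. Its only equilibrium is therefore $(-1/(2\rho_1),-1/(4\rho_1))$, which is infeasible for every $\rho_1$. By Corollary 2.5, the origin is the only solution of (3) with the weights (4). ◊

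**Remark 2.9** For a player facing fixed rivals, the inner limit in Theorem 2.3(b) cannot be enlarged. Take $a$ and $y$ as in Proposition 2.4(c), and let the objective be linear with gradient $(y-a)/\|y-a\|$. Then $y$ satisfies this player's part of (3) with the weight (4), although $a$ is strictly better.

Without lower semicontinuity there may also be no solution to find. Let the first player minimize $-x_1$ subject to $0\le x_1\le1$ and $x_1x_2^2\le0$, and let the second minimize $(x_2-x_1)^2$. A solution would satisfy $x_2=x_1$, with $x_1=1$ if $x_2=0$ and $x_1=0$ otherwise. This is impossible. □

### 2.1 Jointly Convex Problems

Let all players share the convex constraint function $g$, and put them into one group. Then $M_J$ is the fixed set $M:=\operatorname{argmin}\|g_+\|_\gamma$, and lower semicontinuity holds trivially. Theorem 2.3 therefore gives the following result.

**Theorem 2.10** *Apply Algorithm 2.2, under Assumption 2.1, to a jointly convex problem with a single group. Assume that the initial weights are (4) or that $\{x^k\}$ is bounded. Then there are finitely many updates, and every limit point $\bar x$ satisfies*

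$$
\bar x\in M,\qquad F(\bar x)^T(y-\bar x)\ge0\quad\forall y\in M.
$$

*If $g(x)\le0$ has a solution, every limit point is a normalized equilibrium.*

In contrast to [7, Theorem 2.12], neither linearity nor Slater's condition is required.

## 3 Exact Penalization by a Nash Game

One may ask whether a Nash game could replace (3) if the updating scheme were allowed to change the shape of the penalty function as well as its weight. For functions of the violation and general smooth data, the answer is negative even with one player.

**Proposition 3.1** *Let $\varphi_j:[0,\infty)\to[0,\infty)$, $j=1,2,\dots$, be continuous with $\varphi_j(0)=0$. There is a convex $C^\infty$ function $g:\mathbb R\to\mathbb R$ such that $0$ is the only solution of $\min\{-x\mid g(x)\le0\}$, but $0$ is not a local minimizer of $-x+\rho\varphi_j(g_+(x))$ for any $j$ and any $\rho>0$.*

**Proof.** Choose $b_1\ge b_2\ge\dots>0$ such that $\varphi_j\le k^{-2}$ on $[0,b_k]$ for all $j\le k$. Let $\chi$ be the convex $C^\infty$ function that vanishes on $(-\infty,0]$ and has $\chi''(t)=e^{-1/t}$ for $t>0$. Put

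$$
g(x):=\sum_{l\ge1}2^{-l}b_l\,\chi(x-1/l).
$$

The series and all its derivatives converge locally uniformly. Hence $g$ is convex and $C^\infty$, and $\{g\le0\}=(-\infty,0]$. Since $\chi\le1$ on $(-\infty,1]$, we have $g(1/k)\le\sum_{l>k}2^{-l}b_l\le b_k$. For $k\ge j$, the penalized objective at $1/k$ is thus at most $-1/k+\rho/k^2$. This is negative for large $k$. □

The answer changes if such flat constraints are excluded. Fix a polynomially bounded o-minimal structure on the real field [6], and call its definable sets and functions *tame*. We need only two properties:

- Anything defined from tame objects by a first-order formula over the reals is tame.
- For each tame $f:[2,\infty)\to\mathbb R$ there is an integer $m$ with $|f(s)|\le s^m$ for all large $s$.

The semialgebraic sets form such a structure, and so do the globally subanalytic sets. A function is *locally tame* if its restrictions to closed balls are tame. In the second structure, every real analytic function is locally tame.

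For subanalytic optimization problems on compact sets, a suitable fractional power of the violation is an exact penalty [23, 5, 17]. We carry this idea over to games on the whole space and let the algorithm find the exponent. For integer *levels* $p_J\ge1$, put $\varphi_p(t):=t+p\,t^{1/p}$ and consider the unconstrained Nash game

$$
\begin{aligned}
&\min_{x^\nu}\ \theta_\nu(x)+(2+\|z\|)^{p_J}\big(1+\|F_J(z)\|\big)\,\varphi_{p_J}(v_J(x))\qquad(\nu\in J),\\
&\min_{z}\ \|z-x\|^2 .
\end{aligned}\tag{7}
$$

The additional player only copies $x$. We therefore call $x$ a *local equilibrium* if every player of (7) is at a local minimizer when $z=x$.

For $p_J>1$, the game need not be player-convex. Convexity for all affine constraints would force $\varphi$ to be convex, hence Lipschitz near $0$, and no such $\varphi$ is exact in Example 2.8.

**Algorithm 3.2** *(Updating Scheme with Variable Exponents)*

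**Data:** $x^0\in\mathbb R^n$. Set $p_J:=1$ for all $J$, and $k:=0$.

**Step 1:** Increase $p_J$ by one for each $J$ with $v_J(x^k)>0$ and

$$
(2+\|x^k\|)^{p_J}\,\varphi_{p_J}'(v_J(x^k))\,\|\nabla_Jv_J(x^k)\|<1. \tag{8}
$$

**Step 2:** Obtain $x^{k+1}$ by one step of a solver for (7), increase $k$ by one, and return to Step 1.

**Theorem 3.3** *Let all $X_J$ be nonempty-valued and lsc. Assume that, if the levels settle, every limit point of $\{x^k\}$ is a local equilibrium of (7).*

*(a) If the $g^J$ are tame, there is an integer $q$, depending only on the constraints, that no level ever exceeds. Every limit point solves the GNEP, whether or not $\{x^k\}$ is bounded. Moreover, every variational solution is a local equilibrium of (7) whenever all levels are at least $q$.*

*(b) If the $g^J$ are locally tame and $\{x^k\}$ is bounded, there are finitely many updates, and every limit point solves the GNEP.*

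The theorem does not assert that limit points exist; this depends on the solver. The proof uses an inequality of Łojasiewicz–Hörmander type [13] that is uniform in the rivals' strategies. Related estimates for semialgebraic mappings on compact sets are due to Lee and Pham [16].

**Lemma 3.4** *Let $X_J$ be nonempty-valued and lsc, and put $d_J(x):=\operatorname{dist}(x^J,X_J(x^{-J}))$. Let either $\Omega=\mathbb R^n$ and $g^J$ be tame, or $\Omega$ be a closed ball and $g^J$ be locally tame. Then, for all sufficiently large integers $q$,*

$$
d_J(x)\le(2+\|x\|)^q\max\{v_J(x),v_J(x)^{1/q}\}\qquad\forall x\in\Omega. \tag{9}
$$

**Proof.** We drop the index $J$. The function $d$ is finite, and lower semicontinuity of $X$ makes it upper semicontinuous. For $s\ge2$, the set

$$
S(s):=\{x\in\Omega\mid\|x\|\le s,\ d(x)\ge1/s\}
$$

is therefore compact, and $\max_i g_i$ is positive on it. Let $\tau(s)$ be the supremum of $1/\max_ig_i$ over $S(s)$. Let $D(s)$ be the supremum of $d$ over $\Omega\cap s\mathbb B$. Empty suprema are taken to be $0$. Both functions are finite and nondecreasing.

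The condition $d(x)\ge1/s$ says that no $y$ with $\|y-x^J\|<1/s$ satisfies $g(y,x^{-J})\le0$. It involves $g$ only within distance $1/2$ of $\Omega$, so $\tau$ is tame in both cases. The function $D$ is tame in the first case and bounded in the second. Hence there is an integer $m\geq 1$ with $\tau(s),D(s)\le s^m$ for large $s$. By monotonicity, we can increase $m$ so that this holds for all $s\ge2$.

Let $x\in\Omega$ with $d(x)>0$, put $t:=2+\|x\|$, and recall that $v\ge\max_ig_i$. There are two cases.

- If $d(x)\ge1/t$, then $x\in S(t)$. Thus $v(x)\ge t^{-m}$, and $d(x)\le t^m\le t^{2m}v(x)$.
- If $d(x)<1/t$, then $x\in S(1/d(x))$. Thus $v(x)\ge d(x)^m$.

The right-hand side of (9) is nondecreasing in $q$, so (9) holds for all $q\ge2m$. □

**Proof of Theorem 3.3.** Take $\Omega=\mathbb R^n$ in case (a), and a closed ball containing the iterates in case (b). Choose $q$ so that (9) holds for all $J$.

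Let $x\in\Omega$ with $v_J(x)>0$. The gradient inequality at the nearest point of $X_J(x^{-J})$ gives $\|\nabla_Jv_J(x)\|\,d_J(x)\ge v_J(x)$. Since $t\varphi_p'(t)=t+t^{1/p}$, we obtain for $p\ge q$

$$
(2+\|x\|)^p\varphi_p'(v_J(x))\|\nabla_Jv_J(x)\|\ \ge\ (2+\|x\|)^p\,\frac{v_J(x)+v_J(x)^{1/p}}{d_J(x)}\ \ge\ 1.
$$

So (8) fails at level $q$, and no level exceeds $q$.

Let $\bar x$ be a limit point, hence a local equilibrium for the final levels. Suppose $v_J(\bar x)>0$. The objective functions of the members of $J$ are then differentiable in their own variables at $\bar x$, with zero gradients. Stacking these equations shows that the left-hand side of (8), evaluated at $\bar x$, equals

$$
\|F_J(\bar x)\|/(1+\|F_J(\bar x)\|)<1.
$$

By continuity a further update occurs, a contradiction. So $\bar x$ is feasible. The penalty vanishes on $X_\nu(\bar x^{-\nu})$, so $\bar x^\nu$ is a local solution of (1), and by convexity a global one.

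For the last claim in (a), let $x$ be a variational solution, and let $x'$ differ from $x$ only in the block of a player $\nu\in J$. Use convexity, then (2) at the projection of $(x')^J$ onto $X_J(x^{-J})$, and then (9). For $p_J\ge q$ this gives

$$
\theta_\nu(x')-\theta_\nu(x)\ge-\|F_J(x)\|\,d_J(x')\ge-\|F_J(x)\|(2+\|x'\|)^q\varphi_{p_J}(v_J(x')).
$$

For $x'$ near $x$, we have $\|F_J(x)\|(2+\|x'\|)^q\le(1+\|F_J(x)\|)(2+\|x\|)^{p_J}$. The deviation is therefore not profitable in (7). □

## 4 Solution of the Penalized Inclusion

We return to arbitrary data and fix the weights (4). The right-hand side of (3) is upper semicontinuous with compact convex values. One of its elements,

$$
h(x):=\big(F_J(x)+\rho_J(x)u_J(x)\big)_J,
$$

costs a single evaluation of the data and their gradients.

No parameter has to tend to infinity in order to use (3). For instance, suppose the iteration $x^{k+1}=x^k-t_kh(x^k)$, with $t_k>0$ and $\sum t_k=\infty$, converges. Then its limit solves (3). Otherwise strict separation would give a vector $e$ with $e^Th(x^k)\ge1$ for large $k$, and $e^Tx^k\to-\infty$.

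To obtain a method that always satisfies Assumption 2.1, we use smoothing, as in [7, Section 3]. For $\varepsilon_k\downarrow0$, define the continuous mapping $H_k$ by

$$
H_k^J(x):=F_J(x)+\rho_J(x)\,\frac{\nabla_J\psi_J(x)}{\|\nabla_J\psi_J(x)\|+\varepsilon_k}.
$$

Its zeros are the equilibria of a player-convex Nash game. In that game, player $\nu\in J$ minimizes

$$
\theta_\nu(x)+\frac{\rho_J(z)\,\psi_J(x)}{\|\nabla_J\psi_J(z)\|+\varepsilon_k},
$$

and an additional player copies $x$ into $z$.

Given radii $R_k>0$, let $B_k:=\{y\mid\|y^J\|\le R_k\ \forall J\}$. As the $k$-th iterate we take any $x^k\in B_k$ with

$$
\max_{y\in B_k}H_k(x^k)^T(x^k-y)=\sum_J\Big(H_k^J(x^k)^T(x^k)^J+R_k\|H^J_k(x^k)\|\Big)\le\varepsilon_k. \tag{10}
$$

Each summand is nonnegative. The sum is continuous and vanishes at a solution of the variational inequality for $H_k$ on $B_k$, which exists by [9, Corollary 2.2.5]. Hence a search over successively finer grids finds $x^k$ in finitely many steps. In practice one would first try an equation solver on $H_k(x)=0$.

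**Theorem 4.1** *Let $\{x^k\}$ satisfy $x^k\in B_k$ and (10).*

*(a) If $R_k\to\infty$, every limit point solves (3).*

*(b) Let $R_k\to\infty$. Assume that, for some $r>0$, every set $M_J(x^{-J})$ meets $r\mathbb B$, and that*

$$
\min\{F(x)^T(x-y)\mid\|y^J\|\le r\ \forall J\}\to\infty\qquad\text{as }\|x\|\to\infty.
$$

*Then $\{x^k\}$ is bounded.*

*(c) Assume that every set $M_J(x^{-J})$ is nonempty and contained in $r\mathbb B$, where $r>0$, and take $R_k=3r$. Then $\{x^k\}$ is bounded and every limit point solves (3).*

**Proof.** Let $x^k\to\bar x$ along a subsequence. Suppose first that a fixed neighborhood of $\bar x$ lies in $B_k$ for all large $k$. Then (10) gives $H_k(x^k)\to0$ along this subsequence. We can write

$$
H_k^J(x^k)=F_J(x^k)+\rho_J(x^k)\,\kappa_{J,k}\,u_J(x^k)\qquad\text{with }\kappa_{J,k}\in[0,1].
$$

If $u_J(\bar x)\ne0$, then $\kappa_{J,k}u_J(x^k)\to u_J(\bar x)$. Otherwise $0\in U_J(\bar x)$, and by convexity all limit points of $\kappa_{J,k}u_J(x^k)$ lie in $U_J(\bar x)$. So $\bar x$ solves (3). This proves (a).

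For (b), choose $y^J\in M_J((x^k)^{-J})\cap r\mathbb B$ for each $J$. Once $R_k\ge r$, (5) and (10) give $F(x^k)^T(x^k-y)\le\varepsilon_k$. Boundedness follows from the growth assumption.

For (c), boundedness holds by construction. It suffices to show that $\bar x^J\in M_J(\bar x^{-J})$ for every $J$, since $\bar x$ is then interior to $B_k$ and the first part applies. Suppose this fails for some $J$. Then $\|u_J(\bar x)\|=1$ and $H_k^J(x^k)\to h^J(\bar x)$. By (5), $u_J(\bar x)^T\bar x^J\ge-r$. Passing to the limit in the $J$-th summand of (10), with all functions evaluated at $\bar x$, gives

$$
0\ \ge\ (h^J)^T\bar x^J+3r\|h^J\|\ \ge\ -3r\|F_J\|-r\rho_J+3r(\rho_J-\|F_J\|)=2r,
$$

a contradiction. □

The growth assumption in (b) holds if $F$ is strongly monotone. Part (c) and Theorem 2.10 cover every jointly convex problem with a nonempty bounded feasible set.

**Remark 4.2** Part (c) also covers the usual setting of Debreu's existence theorem, for data that satisfy our standing assumptions. There each player is additionally confined to a nonempty compact convex set $K_\nu$, and the mapping $K_\nu\cap X_\nu(\cdot)$ is nonempty-valued and lsc on $\prod_{\mu\ne\nu}K_\mu$. Let $\Pi$ be the projection onto this product, and give player $\nu$ the constraints

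$$
g^\nu(x^\nu,\Pi x^{-\nu})\le0,\qquad \operatorname{dist}(x^\nu,K_\nu)^2\le0 .
$$

The new game satisfies our standing assumptions and has the same solutions. Its feasible set mappings are nonempty-valued, lsc, and uniformly bounded on the whole space. By Theorem 4.1(c) and Corollary 2.5, the iterates have limit points, and all of them solve the GNEP. The second constraint violates Slater's condition, which does no harm here. □

## 5 Conclusions

Normalizing the gradient of the violation turns the penalized game of [7] into an inclusion that is exact whenever the feasible set mappings are nonempty-valued and lower semicontinuous. This requires no multipliers and no algebraic structure. With the weights (4), it requires no updates and no bound on the iterates either. For tame constraints, a Nash game with an adaptively chosen exponent can replace the inclusion, at the cost of player convexity.

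We have not tested these methods numerically, and we prove no rate of convergence. The normalized gradient can change rapidly near degenerate constraints, so efficient solvers for (3) are a natural subject for further work.

## References

[1] Q. Ba and J.-S. Pang: *Exact penalization of generalized Nash equilibrium problems.* Operations Research 70, 2022, pp. 1448–1464.

[2] L.F. Bueno, G. Haeser, and F.N. Rojas: *Optimality conditions and constraint qualifications for generalized Nash equilibrium problems and their practical implications.* SIAM Journal on Optimization 29, 2019, pp. 31–54.

[3] A. Cabot and L. Thibault: *Sequential formulae for the normal cone to sublevel sets.* Transactions of the American Mathematical Society 366, 2014, pp. 6591–6628.

[4] G. Debreu: *A social equilibrium existence theorem.* Proceedings of the National Academy of Sciences 38, 1952, pp. 886–893.

[5] J.-P. Dedieu: *Penalty functions in subanalytic optimization.* Optimization 26, 1992, pp. 27–32.

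[6] L. van den Dries and C. Miller: *Geometric categories and o-minimal structures.* Duke Mathematical Journal 84, 1996, pp. 497–540.

[7] F. Facchinei and C. Kanzow: *Penalty methods for the solution of generalized Nash equilibrium problems (with complete test problems).* Technical Report, University of Würzburg, February 2009. Journal version: SIAM Journal on Optimization 20, 2010, pp. 2228–2253. We use the numbering of the report.

[8] F. Facchinei and L. Lampariello: *Partial penalization for the solution of generalized Nash equilibrium problems.* Journal of Global Optimization 50, 2011, pp. 39–57.

[9] F. Facchinei and J.-S. Pang: *Finite-Dimensional Variational Inequalities and Complementarity Problems, Volume I.* Springer, New York, 2003.

[10] F. Facchinei and J.-S. Pang: *Exact penalty functions for generalized Nash problems.* In G. Di Pillo and M. Roma (eds): *Large Scale Nonlinear Optimization.* Springer, 2006, pp. 115–126.

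[11] A.F. Filippov: *Differential Equations with Discontinuous Righthand Sides.* Kluwer, Dordrecht, 1988.

[12] M. Fukushima: *Restricted generalized Nash equilibria and controlled penalty algorithm.* Computational Management Science 8, 2011, pp. 201–218.

[13] L. Hörmander: *On the division of distributions by polynomials.* Arkiv för Matematik 3, 1958, pp. 555–568.

[14] C. Kanzow and D. Steck: *Augmented Lagrangian methods for the solution of generalized Nash equilibrium problems.* SIAM Journal on Optimization 26, 2016, pp. 2034–2058.

[15] C. Kanzow and D. Steck: *Quasi-variational inequalities in Banach spaces: Theory and augmented Lagrangian methods.* SIAM Journal on Optimization 29, 2019, pp. 3174–3200.

[16] J.H. Lee and T.-S. Pham: *Openness, Hölder metric regularity and Hölder continuity properties of semialgebraic set-valued maps.* arXiv:2004.02188, 2020.

[17] Z.-Q. Luo, J.-S. Pang, and D. Ralph: *Mathematical Programs with Equilibrium Constraints.* Cambridge University Press, 1996.

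[18] J.-S. Pang and M. Fukushima: *Quasi-variational inequalities, generalized Nash equilibria, and multi-leader-follower games.* Computational Management Science 2, 2005, pp. 21–56.

[19] A. Reulke, M. Touati, and R. El-Azouzi: *Equilibrium and infeasibility: A new solution concept for games.* arXiv:2606.25707, 2026.

[20] R.T. Rockafellar and R.J.-B. Wets: *Variational Analysis.* Springer, Berlin, 1998.

[21] J.B. Rosen: *Existence and uniqueness of equilibrium points for concave N-person games.* Econometrica 33, 1965, pp. 520–534.

[22] N.Z. Shor: *Minimization Methods for Non-Differentiable Functions.* Springer, Berlin, 1985.

[23] J. Warga: *A necessary and sufficient condition for a constrained minimum.* SIAM Journal on Optimization 2, 1992, pp. 665–667.
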